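# The Price of Noise Adaptivity for Monotone Variance Reduced SGD on Unbounded Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

META-STORM converges at rate $T^{-1/2}$ with exact gradients and $T^{-1/3}$ with noisy ones, provided the noise is bounded. Its variant META-STORM-NA needs only bounded variance, but gives up the faster noiseless rate. We ask whether this trade-off is forced, and show that it is for every anytime STORM-type method whose momentum parameter and step size never increase. If such a method has rate $T^{-r}$ without noise and $T^{-s}$ under bounded variance, then $r+2s\le 1$. This frontier is attained for every $r\in[\frac13,\frac12]$. Hence the optimal noiseless rate costs the entire gain of variance reduction over SGD. For META-STORM itself we determine the exact rate under $k$ noise moments, $T^{-(k-1)/(3k)}$ up to logarithms, which is $T^{-1/6}$ under bounded variance. STORM+ and META-STORM-SG have no uniform convergence guarantee at all in that setting. Finally, the frontier can be crossed by assuming bounded function values, or by resetting the momentum a logarithmic number of times.

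## 1 Introduction

We consider the problem of finding an approximate stationary point of a smooth non-convex function

$$F(x)=\mathbb E_\xi[f(x,\xi)],\qquad x\in\mathbb R^d,$$

from independent samples $\xi_1,\xi_2,\dots$. Variance reduction (VR) improves the rate $T^{-1/4}$ of SGD to the optimal $T^{-1/3}$ [1, 5]. The STORM template [4] does so without large batches. It sets $d_1=\nabla f(x_1,\xi_1)$, iterates

$$x_{t+1}=x_t-\gamma_td_t,\qquad d_{t+1}=\nabla f(x_{t+1},\xi_{t+1})+(1-a_{t+1})\big(d_t-\nabla f(x_t,\xi_{t+1})\big),\tag{1}$$

and returns a uniformly random $x_{\rm out}\in\{x_1,\dots,x_T\}$.

Adaptive versions compute $a_t$ and $\gamma_t$ from growing sums of observed quantities, so both sequences decrease. In this way STORM+ [13] and META-STORM [15] obtain the noise-adaptive bound

$$\|\nabla F(x_{\rm out})\|=\widetilde O\big(T^{-1/2}+\sigma^{1/3}T^{-1/3}\big),\tag{2}$$

where $\sigma^2$ is the variance. Both analyses need almost surely bounded noise. Liu et al. [15] also give META-STORM-NA, which needs only bounded variance but guarantees just $\widetilde O(T^{-1/3})$ when $\sigma=0$.

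For AdaGrad-Norm, boundedness turned out to be an artifact of the early proofs [6, 17]. It is therefore natural to expect that a better analysis, or a better formula for $a_t$ and $\gamma_t$, gives (2) under bounded variance.

**Our contributions:** We show that no decreasing anytime choice of $a_t$ and $\gamma_t$ does, and we determine the exact trade-off between the two rates. We then find the worst-case behavior of the existing algorithms, which falls well short of the best trade-off. Last, we show that the obstruction depends on both the unboundedness of $F$ and the monotonicity of the momentum. Table 1 lists the results.

**Table 1.** An entry $s$ means rate $T^{-s}$. Assumptions 1–3 of Section 1.2 hold in every row.

| Method | Monotone? | $\sigma=0$ | $\sigma>0$ | Further assumptions |
|---|---|---|---|---|
| STORM+ [13] | yes | $1/2$ | $1/3$ | 3′, 4, 6 |
| META-STORM [15] | yes | $1/2$ | $1/3$ | 5 |
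| META-STORM-NA [15] | yes | $1/3$ | $1/3$ | none |
| Methods with validation [9, 10] | no | $1/2$ | $1/3$ | none |
| **Best monotone rule** (Theorems 2.1, 2.2) | yes | $r\in[\frac13,\frac12]$ | exactly $\frac{1-r}2$ | none |
| **META-STORM** (Theorem 2.3) | yes | $1/2$ | exactly $\frac{k-1}{3k}$ | $2_k$ |
| **STORM, STORM+, META-STORM-SG** (Theorem 2.4) | yes | | no convergence | even with 3′ |
| **META-STORM**, $p<\frac12$ (Theorem 2.5) | yes | $1/2$ | $\frac{2-p}6$ | 6 |
| **META-STORM-R** (Theorem 2.6) | no | $1/2$ | $1/3$ | none |

### 1.1 Related work

**Adaptive variance reduction:** Ada-STORM [11] reaches $T^{-1/3}$ under bounded variance, with a bound that does not improve in $T$ when $\sigma=0$. Two recent methods obtain both optimal rates. Jiang et al. [10] run three optimizers and validate their outputs. Jiang [9] combines logarithmically many normalized estimators with restarts and validation. So the trade-off is not information-theoretic. Our lower bound explains why some departure from the decreasing schedules of [4, 13, 15] was necessary.

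**Lower bounds for adaptive methods:** Rare large samples are a standard tool. They give the price of adaptivity in convex optimization [2], and lower bounds for particular AdaGrad-type algorithms [7, 14, 16]. Lee and Kim [12] show that the optimal deterministic and stochastic terms are incompatible for stochastic monotone inclusions. We know of no earlier trade-off for a class of adaptive VR rules in non-convex optimization, and of no exact rate for META-STORM without bounded noise.

### 1.2 Problem definition and assumptions

Write $\nu(x,\xi)=\nabla f(x,\xi)-\nabla F(x)$. Fix $\Delta,\beta,\sigma>0$. We keep the numbering of [15] and always assume the following.

**1. Initial gap:** $F(x_1)-\inf F\le\Delta$.

**2. Bounded variance:** $\mathbb E\,\nu(x,\xi)=0$ and $\mathbb E\|\nu(x,\xi)\|^2\le\sigma^2$.

**3. Averaged smoothness:** $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le\beta^2\|x-y\|^2$.

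We also refer to the following conditions.

- **$2_k$:** $\mathbb E\|\nu(x,\xi)\|^k\le\sigma^k$, where $2\le k<\infty$.
- **3′:** every $f(\cdot,\xi)$ is $\beta$-smooth.
- **4:** $\|\nabla f(x,\xi)\|$ is uniformly bounded.
- **5:** $\|\nabla f(x,\xi)-\nabla f(x,\xi')\|$ is uniformly bounded.
- **6:** $\sup F-\inf F\le B$.

A **monotone rule** runs (1) with $a_t\in[0,1]$ and $\gamma_t\ge0$ that are nonincreasing along every run. They may be arbitrary deterministic measurable functions of the gradients evaluated with $\xi_1,\dots,\xi_t$. The rule may know $\Delta,\beta,\sigma$, but not $T$. Examples are STORM, STORM+, the three algorithms analyzed in [15], and, with $a_t=1$, SGD with decreasing steps and AdaGrad-Norm.

A method has **rate $s$** on a class of instances if, for every $\delta>0$,

$$\sup\ \Pr\big[\|\nabla F(x_{\rm out})\|>T^{-s+\delta}\big]\to0\qquad(T\to\infty),$$

where the supremum is over the class. A bound $\widetilde O(T^{-s})$ on $(\mathbb E\|\nabla F(x_{\rm out})\|^m)^{1/m}$, for any $m>0$, implies rate $s$. A **noiseless rate** is a rate on the instances with $\nu=0$. As usual in worst-case analysis, the hard instance may depend on $T$.

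## 2 Our results

**Theorem 2.1.** *Suppose a monotone rule has noiseless rate $r\in(0,\frac12]$ and rate $s$ under Assumptions 1–3 and $2_k$. Then*

$$r+2s\le\frac32-\frac1k .$$

*In particular, $r+2s\le1$ under bounded variance. The hard instances have dimension four.*

Thus no monotone rule satisfies (2) with fewer than three noise moments. Under bounded variance, any polynomial gain over $T^{-1/3}$ without noise forces a polynomial loss with noise. The next theorem shows that this is the whole cost.

**Theorem 2.2.** *For $r\in[\frac13,\frac12]$, take $a_t=t^{r-1}$ and $\gamma_t=(t+1)^{r-1/2}(1+\sum_{i\le t}\|d_i\|^2)^{-1/2}$. Under Assumptions 1–3,*

$$\mathbb E\|\nabla F(x_{\rm out})\|=O\big(T^{-(1-r)/2}\log T\big).$$

*Without noise the bound is $O(T^{-r}\log T)$.*

At $r=\frac13$ this rule is META-STORM-NA with $p=\frac12$ and unit constants. That algorithm is therefore Pareto optimal among monotone rules.

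We turn to META-STORM. Given $a_0,b_0,\eta>0$, $p\in(0,\frac12]$ and $q=\frac{1-p}2$, define

$$S_t=1+\sum_{i<t}\frac{\|\nabla f(x_i,\xi_i)-\nabla f(x_i,\xi_{i+1})\|^2}{a_0^2},\qquad \bar a_t=S_t^{-2/3},\qquad \gamma_t=\frac{\eta\,\bar a_t^{\,q}}{\big(b_0^{1/p}+\sum_{i\le t}\|d_i\|^2\big)^p}.\tag{3}$$

META-STORM is (1) with this step size and $a_t=\bar a_t$.

**Theorem 2.3.** *Under Assumptions 1–3 and $2_k$, META-STORM satisfies*

$$\|\nabla F(x_{\rm out})\|=\widetilde O\big(T^{-\frac{k-1}{3k}}\big)$$

*with probability $1-O(1/\log T)$. Conversely, for every large $T$ there is an instance on which $\|\nabla F(x_{\rm out})\|=\Omega\big(T^{-\frac{k-1}{3k}}\big)$ with probability at least $1/400$.*

So no finite moment can replace Assumption 5. For $k<4$, META-STORM is slower than SGD in the worst case. Rules that base the momentum on past gradient norms fare worse.

**Theorem 2.4.** *Consider a monotone rule such that, for some $p\in[0,\frac12]$ and $q=\frac{1-p}2$,*

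$$a_{t+1}=\Theta\Big(\big(1+\textstyle\sum_{i\le t}\|\nabla f(x_i,\xi_i)\|^2\big)^{-2/3}\Big),\qquad \gamma_t=\Omega\Big(a_{t+1}^q\big(1+\textstyle\sum_{i\le t}\|d_i\|^2\big)^{-p}\Big).$$

*For every large $T$ there is an instance satisfying Assumptions 1–3 and 3′, with additive noise, on which $\|\nabla F(x_{\rm out})\|=\Omega(1)$ with probability at least $1/400$.*

This covers STORM with fixed constants ($p=0$), STORM+ ($p=\frac13$) and META-STORM-SG.

There are two ways across the frontier. The first is Assumption 6, which [15] showed to be unnecessary when the noise is bounded.

**Theorem 2.5.** *For $p\in(0,\frac12)$, META-STORM has noiseless rate $\frac12$, and it has rate $\frac{2-p}6>\frac14$ under Assumptions 1–3 and 6.*

Among monotone rules with noiseless rate $\frac12$, bounded functions therefore allow rates arbitrarily close to $\frac13$, while unbounded functions allow only $\frac14$.

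The second way changes one line of the algorithm. Let $j_t=\lfloor\log_2S_t\rfloor$, and call a maximal interval on which $j_t$ is constant an *epoch*. Let $m_t$ be the number of steps since the current epoch began, so $m_t=0$ at its first step.

> **Algorithm 1: META-STORM-R.** Run (1) with the step size (3) and
> $$a_{t+1}=\max\Big\{\bar a_{t+1},\ \frac{8}{8+m_t}\Big\}.$$

The momentum parameter increases at most $\log_2S_T$ times. The iterate and the step size are never reset.

**Theorem 2.6.** *Under Assumptions 1–3, for every $p\in(0,\frac12]$, META-STORM-R satisfies*

$$\mathbb E\|\nabla F(x_{\rm out})\|\le C\log^{\frac1{2p}}(2+\sigma^2T)\Big(\frac1{T^{1/2}}+\frac{\sigma^{1/3}}{T^{1/3}}\Big).$$

*Here $C$ depends only on $a_0,b_0,\eta,p,\Delta,\beta$ and an upper bound on $\sigma$.*

The methods of [9, 10] already reach these two rates without the logarithm, and refreshing an estimator is a familiar device [5, 8, 10]. The point of Theorem 2.6 is that so small a violation of monotonicity suffices.

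## 3 Overview of main ideas and analysis

This section gives intuition only. The proofs are in the appendix.

### 3.1 Lower bounds

**One sample:** A rule with noiseless rate $r$ must move about $h=N^{r-1}$ per step during $N$ steps on a gentle slope. Consider a sample of probability $1/N$. Assumption 2 allows its noise to have size $J=\sqrt N$. Assumption 3 allows that noise to change by $A=h\sqrt N$ between consecutive iterates.

If the rule responds with momentum parameter $a$, its estimator acquires the error $aJ+A$. By monotonicity, the error lasts about $1/a$ steps or longer. The total squared error is then at least of order

$$(aJ+A)^2/a\ \ge\ 4AJ=4N^r,$$

whatever $a$ is. META-STORM has $A\approx1$ and chooses $a\approx N^{-2/3}$, which gives $N^{2/3}$.

**Storing the error:** This error occupies a short time window, which a random iterate would miss. We let it push the iterate up a smooth staircase that the iterate cannot slide back down. The height gained is then released along another coordinate, at a slope $g$ with $g^2N\approx AJ$. The gradient norm stays above $g\approx N^{-(1-r)/2}$ for a constant fraction of the run. This step uses the unboundedness of $F$.

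**Braking:** The rule could instead nearly stop when it sees the sample. Its step size can never recover, so it then fails at the later horizon $N^2$.

### 3.2 Upper bounds

The usual analysis multiplies the error recursion by a negative power of $a_{t+1}$, whose jumps Assumption 5 controls. We use auxiliary weights satisfying $\rho_{t+1}\le(1+a_{t+1}/16)\rho_t$, so that the contraction of the error pays for their growth. For META-STORM, the weights must start near $T^{2/(3k)}$ to stay ahead of $a_t^{-1/2}$. This is exactly the loss in Theorem 2.3. After a reset the weights can start afresh, which removes the loss.

## 4 Conclusion

For monotone rules on unbounded functions, noise adaptivity and variance reduction trade off along the line $r+2s=1$. We do not know whether Theorem 2.1 is tight for $k>2$, and in particular whether three moments suffice for some monotone rule. The theorem does not cover randomized rules, normalized steps, or rules that know the horizon.

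## A Appendix outline and notation

Section B builds the hard instance, and Section C proves the lower bounds. Section D gives the basic analysis, and Section E proves the upper bounds. Section F collects three elementary inequalities.

Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write

$$\epsilon_t=d_t-\nabla F(x_t),\quad h_t=\|x_{t+1}-x_t\|,\quad D_t=\sum_{i\le t}\|d_i\|^2,\quad H_t=\sum_{i\le t}\|\nabla F(x_i)\|^2,$$

$$\nu_t=\nu(x_t,\xi_t),\quad \nu'_{t+1}=\nu(x_t,\xi_{t+1}),\quad Y_{t+1}=\nu_t-\nu'_{t+1},\quad Z_{t+1}=\nu_{t+1}-\nu'_{t+1},$$

with $\nu_1'=0$. Then $S_{t+1}=S_t+\|Y_{t+1}\|^2/a_0^2$ and

$$\epsilon_{t+1}=(1-a_{t+1})\epsilon_t+a_{t+1}\nu'_{t+1}+Z_{t+1}.\tag{4}$$

The constants $c,C>0$ may change from line to line. They may depend on the rule and on the constants in the assumptions, but not on $T$ or $N$.

## B The hard instance

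It suffices to build instances whose $\Delta,\beta,\sigma$ are bounded by an absolute constant. Indeed, multiplying $f$ by a small constant then meets any prescribed values. Running a monotone rule on the scaled instance is the same as running another monotone rule on $f$. The families in Theorems 2.3 and 2.4 are closed under this change.

### B.1 Construction

Let $N$ be large, $x=(z,u,v,w)$ and $x_1=0$. Let $F_1(z)$ and $F_2(u)$ have 2-Lipschitz derivatives and initial gaps at most 2. The *reference run* is the run on $F_1(z)+F_2(u)$ with exact gradients. It is deterministic and has $v=w=0$. Let $\bar\gamma\ge\max\{1,\gamma_1\}$. In each application $\bar\gamma$ is independent of $N$.

For $\alpha\in[N^{-1},\bar\gamma^{-1/2}]$ and $g\in[N^{-1},1]$, define

$$P_1(v)=\frac\alpha2\int_0^{v_+}\sin^2\frac{y}{\bar\gamma\alpha}\,dy,\qquad P_2(w)=\int_0^{w_+}\min\{y,g\}\,dy,\qquad G(v,w)=\Phi\big(P_1(v)-P_2(w)\big),$$

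where $\Phi(0)=0$ and $\Phi'(y)=\min\{1,(y+2)_+\}$. Then $G\ge-\frac32$, $\nabla G(0,0)=0$, $\|\nabla G\|\le2$, and $\nabla G$ is 3-Lipschitz. Set $F=F_1+F_2+G$.

Suppose the reference run satisfies $u_{t+1}-u_t\ge h>0$ for $t<N$. Choose

$$1\le J\le N^{1/k},\qquad 0\le A\le\min\{1,h\sqrt N\}.$$

On $[u_t,u_{t+1}]$, for $t<N$, let

$$\psi(u)=(-1)^tA\cos\frac{\pi(u-u_t)}{u_{t+1}-u_t},$$

and extend $\psi$ by constants. If $A=0$, take $\psi=0$; no condition on the reference run is then needed.

A sample consists of independent variables $\omega$ and $\omega'$. Here $\omega'$ is a uniform sign, and $\omega$ equals $\pm1$ with probability $\frac1{2N}$ each and $0$ otherwise. With $\mu=N^{-3}$ and $\bar v=v+\mu w$, set

$$f(x,\xi)=F(x)-\omega\big[J\bar v+\omega'\psi(u)\,h\sin(\bar v/h)\big].\tag{5}$$

We have $|\psi|\le A$ and $|\psi'|\le\pi A/h$, and $\psi'$ is $\pi^2A/h^2$-Lipschitz. So the gradient of the bracket has norm $O(J)$ and is $O(A/h)$-Lipschitz. Since $\Pr[\omega\ne0]=1/N$, Assumptions 1–3 and $2_k$ hold with absolute constants.

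### B.2 The effect of one sample

Let $\mathcal E$ be the event that exactly one $\tau\le3N$ has $\omega_\tau\ne0$, and that $2\le\tau\le N$, $\omega_\tau=1$ and $\omega'_\tau=(-1)^\tau$. Then

$$\Pr[\mathcal E]=\frac{N-1}{4N}\Big(1-\frac1N\Big)^{3N-1}\to\frac{e^{-3}}4>\frac1{100}.$$

**Lemma B.1.** *On $\mathcal E$, for $\tau\le t\le3N$ we have $\epsilon_t=-e_t\,(0,0,1,\mu)$, where*

$$e_\tau=a_\tau J+(2-a_\tau)A,\qquad e_{t+1}=(1-a_{t+1})e_t .$$

*Consequently, for $m\le N$,*

$$\sum_{i=0}^{m-1}e_{\tau+i}\ \ge\ m\,\frac{a_\tau J+A}{1+m\,a_{\tau+1}}.\tag{6}$$

*Proof.* Before $\xi_\tau$ is drawn, the rule sees the gradients of the reference run. So $\epsilon_{\tau-1}=0$, and $x_{\tau-1},x_\tau$ are reference points, where $\bar v=0$. Hence $\nu'_\tau=-(J-A)(0,0,1,\mu)$ and $\nu_\tau=-(J+A)(0,0,1,\mu)$. The later samples carry no noise, and (4) gives the first claim.

By monotonicity, $e_{\tau+i}\ge e_\tau(1-a_{\tau+1})^i$. The inequality $(1-a)^m\le1/(1+ma)$ gives $\sum_{i<m}(1-a)^i\ge m/(1+ma)$, which proves (6). ∎

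### B.3 From error to gradient norm

Let $\Gamma(m)=\sum_{i=0}^{m-1}\gamma_{\tau+i}$ and $m\wedge n=\min\{m,n\}$.

**Lemma B.2.** *Let $1\le n\le N$. Suppose $\mathcal E$ holds and $\sum_{i<m}e_{\tau+i}\ge m\alpha$ for all $m\le n$. Then the following hold up to time $3N$.*

*(a) $v_{\tau+m}\ge\frac\alpha2\Gamma(m\wedge n)-\pi\bar\gamma\alpha$ and $0\le w_{t+1}-w_t\le2g\gamma_t$.*

*(b) We have $\Phi'=1$ at $x_{\tau+m}$ whenever*

$$g\,w_{\tau+m}\le\tfrac18\alpha^2\,\Gamma(m\wedge n).\tag{7}$$

*If $g^2\le\alpha^2n/(48N)$, then (7) holds for all $m$.*

*(c) If (7) holds for all $m$ and $\gamma_{2N}\ge N^{-1}\log^2N$, then $\|\nabla F(x_t)\|\ge g$ for $2N\le t\le3N$.*

*Proof.* We have $v_\tau=w_\tau=0$ and

$$v_{t+1}=v_t+\gamma_t\big(e_t-\Phi'P_1'(v_t)\big),\qquad w_{t+1}=w_t+\gamma_t\big(\mu e_t+\Phi'P_2'(w_t)\big).$$

(a) The claim on $w$ follows from $0\le\mu e_t\le g$. For $m\le n$, the partial sums of $e_{\tau+i}-\alpha$ are nonnegative and $\gamma_t$ is nonincreasing. Summation by parts gives $\sum_{i<m}\gamma_{\tau+i}e_{\tau+i}\ge\alpha\Gamma(m)$. Since $P_1'\le\alpha/2$, we get $v_{\tau+m}\ge\frac\alpha2\Gamma(m)$.

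Let $v^*\ge0$ be a multiple of $\pi\bar\gamma\alpha$. For $v\ge v^*$ we have $P_1'(v)\le(v-v^*)/(2\bar\gamma)$. As $e_t\ge0$ and $\gamma_t\le\bar\gamma$, the inequality $v_t\ge v^*$ implies $v_{t+1}\ge v^*$. Taking the largest such $v^*\le\frac\alpha2\Gamma(m\wedge n)$ proves (a).

(b) With the same $v^*$, and using $\bar\gamma\alpha^2\le1$,

$$P_1(v_{\tau+m})\ge P_1(v^*)=\alpha v^*/4\ge\tfrac18\alpha^2\Gamma(m\wedge n)-1.$$

Since $P_2(w)\le gw$, (7) gives $P_1-P_2\ge-1$, where $\Phi'=1$. For the second claim, (a) and the monotonicity of $\gamma_t$ give

$$gw_{\tau+m}\le2g^2\Gamma(m)\le\frac{6g^2N}n\Gamma(m\wedge n).$$

(c) We have $w_{\tau+1}\ge\gamma_{2N}\mu\alpha\ge N^{-5}$. While $w_t\le g$ and $t\le2N$, we have $w_{t+1}\ge(1+N^{-1}\log^2N)w_t$. For large $N$ this forces $w_{2N}\ge g$. From then on $|\partial_wF(x_t)|=g$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 2.1

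Fix $\kappa\in(0,1)$ and $0<\varrho<r/(1+\kappa)$. Take

$$F_1'(y)=F_2'(y)=-\kappa(1+y_+)^{-1-\kappa}.$$

The reference run does not depend on $N$, and its increments $u_{t+1}-u_t$ are nonincreasing. Its first $T$ iterates all have gradient norm at least $\kappa(1+u_T)^{-1-\kappa}$. The noiseless rate $r$ therefore rules out $u_T=O(T^\varrho)$. So $u_{N+1}-u_N\ge N^{\varrho-1}$ for infinitely many $N$. For large such $N$, choose

$$h=N^{\varrho-1},\quad A=\alpha=N^{\varrho-1/2},\quad J=N^{1/k},\quad n=\lfloor J/A\rfloor,\quad g^2=\frac{\alpha^2n}{48N}=\Theta\big(N^{\varrho+1/k-3/2}\big).$$

These values lie in the ranges required in Section B. For $m\le n$ we have $a_\tau J+A\ge A(1+ma_{\tau+1})$, so (6) gives the hypothesis of Lemma B.2. One of the following two events has probability at least $1/200$.

**Case 1: $\mathcal E$ holds and $\gamma_{2N}\ge N^{-1}\log^2N$.** By Lemma B.2, at $T=3N$ we have $\|\nabla F(x_{\rm out})\|\ge g$ with probability at least $1/600$.

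**Case 2: $\mathcal E$ holds and $\gamma_{2N}<N^{-1}\log^2N$.** Then $\sum_{t\le N^2}\gamma_t\le CN\log^2N$. No sample has noise in the coordinate $z$, so $z_{t+1}=z_t-\gamma_tF_1'(z_t)$ at all times. Hence

$$(1+z_{t+1})^2-(1+z_t)^2\le(2+\bar\gamma)\gamma_t .$$

It follows that $1+z_t\le C\sqrt N\log N$ for $t\le N^2$. At $T=N^2$, every iterate has gradient norm at least $c(T^{1/4}\log T)^{-1-\kappa}$.

One case occurs for infinitely many $N$, so

$$2s\le\max\Big\{\frac32-\frac1k-\varrho,\ \frac{1+\kappa}2\Big\}.$$

Let $\kappa\to0$ and $\varrho\to r$. Since $\frac32-\frac1k-r\ge\frac12$, the theorem follows. ∎

### C.2 Proof of the lower bound in Theorem 2.3

Let $N=\lceil T/3\rceil$. At least $T/4$ of the first $T$ indices lie in $[2N,3N]$. So it suffices to obtain the conclusion of Lemma B.2(c) with probability $1/100$.

**The instance.** Let $\bar\gamma=\max\{1,\eta/b_0\}$ and $\varsigma=(\bar\gamma N)^{-1/2}$. Take

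$$F_1=0,\qquad F_2'(u)=-\min\{\varsigma,(\varsigma+1/\varsigma-u)_+\}.$$

Up to time $N$, the reference run has $u_t\le1/\varsigma$, $a_t=1$ and $D_t\le1$, hence $\gamma_t\ge c$. We may therefore take $h=A/\sqrt N$ for a constant $0<A\le\bar\gamma^{-1/2}$. Let $\alpha=A/2$ and $J=N^{1/k}$.

We also add bounded noise that switches on after time $\tau$. Append coordinates $y_1,\dots,y_{N^3}$, initially zero, and add $\zeta\,\phi(v)\sin y_\iota$ to (5). Here $\zeta$ is a uniform sign and $\iota$ is a uniform index, independent of each other and of $\omega,\omega'$. The function $\phi$ is smooth and nondecreasing, with $\phi=0$ on $v\le0$ and $\phi=1$ on $v\ge1$. The assumptions still hold with absolute constants.

Add to $\mathcal E$ the requirement that $\iota_1,\dots,\iota_{3N}$ are distinct. This costs probability $O(1/N)$. Sample $t$ is then evaluated only where $y_{\iota_t}=0$. So the new term affects only the $y$-part $d^y_t$ of $d_t$, and Lemmas B.1 and B.2 still describe the other coordinates. As long as $\phi(v_t)$ is nondecreasing,

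$$\|d_t^y\|\le(1-a_t)\|d^y_{t-1}\|+\phi(v_t)-(1-a_t)\phi(v_{t-1}),$$

so $\|d^y_t\|\le\phi(v_t)\le1$ by induction.

**The climb.** We have $Y_t=0$ for $t<\tau$ and $\|Y_\tau\|\ge J/2$. Also $\|Y_\tau\|,\|Y_{\tau+1}\|\le CJ$, and $\|Y_t\|\le2$ afterwards. Thus $a_\tau\le C_1J^{-4/3}$ for a constant $C_1$, and $e_t\le3$.

Let $n=\lfloor J^{4/3}/(2C_1)\rfloor$. For $i\le n$ we have $e_{\tau+i}\ge A(1-ia_\tau)\ge\alpha$. So Lemma B.2 applies, and $v_t$ increases on $[\tau,\tau+n]$. Hence $D_{\tau+n}\le Cn$ and $S_{\tau+n}\le CJ^2$, which gives

$$\Gamma(n)\ge n\gamma_{\tau+n}\ge cn^{1-p-q}=cn^q.\tag{8}$$

By Lemma B.2(a), $v_t\ge1$ for $t\ge\tau+n$. Therefore $\|d_t\|\le C$ up to time $3N$, and

$$\gamma_{2N}\ge cN^{-p-2q/3}\ge cN^{-2/3}.$$

Moreover, $\|Y_{t+1}\|^2\ge2$ for $t\ge\tau+n$. Since $n\le J^2$, we get $S_{\tau+i}\ge c(i+1)$ whenever $\tau\le\tau+i\le3N$.

**The descent.** Let $g^2=\theta n^{1/2}N^{-2/3}$ for a small constant $\theta$. We prove (7) by induction on $m$. For $m\le n$, it follows from $gw_{\tau+m}\le2g^2\Gamma(m)$ and $g\to0$.

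Let $m>n$, and let $t_1$ be the first time with $w_t\ge g$ (infinite if there is none). Up to time $t_1$ we have $w_t\le g+2g\bar\gamma$. For $t_1\le t_1+i<\tau+m$, the induction hypothesis gives $D_{t_1+i}\ge g^2(i+1)$. Hence

$$\gamma_{t_1+i}\le Cg^{-2p}(i+1)^{-p-2q/3}=Cg^{-2p}(i+1)^{4q/3-1}.$$

Summing the increments of $w$ gives

$$gw_{\tau+m}\le C+Cg^{2-2p}N^{4q/3}=C+C\theta^{2q}n^q,$$

with $C$ independent of $\theta$. By (8), this proves (7) for small $\theta$ and large $N$. Lemma B.2(c) now applies with $g=\Theta(N^{-(k-1)/(3k)})$. ∎

### C.3 Proof of Theorem 2.4

Again let $N=\lceil T/3\rceil$. Take $k=2$ and

$$F_1'(z)=-\min\{1,(1-z)_+\},\qquad F_2=0,\qquad A=0,\qquad J=N^{0.45}.$$

The noise is additive, so Assumption 3′ holds.

In the reference run, $\gamma_tH_t\le z_{t+1}\le1+\bar\gamma$ and $\gamma_t\ge c(1+H_t)^{-2/3}$. So $H_t\le C$. On $\mathcal E$ we therefore have

$$a_\tau\ge c,\qquad a_{\tau+1}\le CJ^{-4/3}=CN^{-0.6},\qquad a_{2N+1}\ge cN^{-2/3}.$$

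By (6), $\sum_{i<m}e_{\tau+i}\ge cN^{0.05}m\ge m$ for $m\le N$. Also

$$D_{2N}\le CN+CJ^2/a_{2N+1}\le CN^{0.9+2/3},$$

so $\gamma_{2N}\ge cN^{-2q/3-(0.9+2/3)p}\ge cN^{-0.95}$. Apply Lemma B.2 with $n=N$, $\alpha=\bar\gamma^{-1/2}$ and $g=\alpha/7$. ∎

## D Basic analysis

By Jensen's inequality, $F$ is $\beta$-smooth. By (4), $\|\epsilon_t\|\le\sum_{i\le t}(\|\nu_i\|+\|\nu'_i\|)$. The step sizes below are bounded, so $\epsilon_t$, $d_t$ and $h_t$ are square integrable. Each weight $\rho_t$ in Section E is bounded for fixed $t$. These facts justify all cancellations of expectations.

### D.1 Variance reduction analysis

**Lemma D.1.** *Suppose $0<a_{t+1}\le\hat a\le1$, where $\hat a$ is $\mathcal F_t$-measurable. Then*

$$\mathbb E_t\Big[\Big(1+\frac{a_{t+1}}8\Big)\|\epsilon_{t+1}\|^2\Big]\le\|\epsilon_t\|^2+7\beta^2h_t^2+\mathbb E_t\big[7a_{t+1}^2\|\nu'_{t+1}\|^2+4\sigma^2(\hat a-a_{t+1})\big].$$

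*If $a_{t+1}=1$ is decided at time $t$, the term $\|\epsilon_t\|^2$ can be dropped.*

*Proof.* Omit the index $t+1$ on $a,\nu',Z$, and let $X=a^2\|\nu'\|^2+\|Z\|^2$. Young's inequality gives

$$\|\epsilon_{t+1}-\epsilon_t\|^2\le\tfrac32a\|\epsilon_t\|^2+6X,\qquad \|\epsilon_{t+1}\|^2\le2\|\epsilon_t\|^2+4X.$$

Expanding (4) around $\epsilon_t$ and using both bounds,

$$\Big(1+\frac a8\Big)\|\epsilon_{t+1}\|^2\le\|\epsilon_t\|^2+4a\Big(2\Big\langle\frac{\epsilon_t}4,\nu'\Big\rangle-\Big\|\frac{\epsilon_t}4\Big\|^2\Big)+2\langle\epsilon_t,Z\rangle+7X.$$

Now use Lemma F.1, $\mathbb E_tZ=0$ and $\mathbb E_t\|Z\|^2\le\beta^2h_t^2$. If $a=1$, then (4) also holds with $\epsilon_t$ replaced by $0$. ∎

Write $a_{t+1}=\max\{\bar a_{t+1},c_t\}$, where $c_t=0$ for META-STORM and $c_t=8/(8+m_t)$ for META-STORM-R. Define

$$\chi_{t+1}=7\bar a_{t+1}^2\|Y_{t+1}\|^2+18\sigma^2(\bar a_t-\bar a_{t+1}),\qquad L=1+\log S_T .$$

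There are at most $2L$ epochs up to time $T$, and $\mathbb ES_T\le1+2\sigma^2T/a_0^2$.

**Corollary D.2.** *For both algorithms,*

$$\mathbb E_t\Big[\Big(1+\frac{a_{t+1}}8\Big)\|\epsilon_{t+1}\|^2\Big]\le\mathbf 1[c_t<1]\,\|\epsilon_t\|^2+7\beta^2h_t^2+7\sigma^2c_t^2+\mathbb E_t\chi_{t+1}.\tag{9}$$

*Moreover, $\sum_{t<T}\chi_{t+1}\le C$ and $\sum_{t<T}\bar a_t^{-1/2}\chi_{t+1}\le CL$.*

*Proof.* Take $\hat a=\max\{\bar a_t,c_t\}$. Then $\hat a-a_{t+1}\le\bar a_t-\bar a_{t+1}$ and $a_{t+1}^2\le\bar a_{t+1}^2+c_t^2$. Since $\|\nu'_{t+1}\|^2=\|Y_{t+1}\|^2+2\langle\nu_t,\nu'_{t+1}\rangle-\|\nu_t\|^2$, Lemma F.1 gives

$$\mathbb E_t\big[\bar a_{t+1}^2\|\nu'_{t+1}\|^2\big]\le\mathbb E_t\big[\bar a_{t+1}^2\|Y_{t+1}\|^2+2\sigma^2(\bar a_t-\bar a_{t+1})\big].$$

This proves (9). The bounds on the sums follow from

$$\sum_t\frac{S_{t+1}-S_t}{S_{t+1}^{4/3}}\le3,\qquad \sum_{t<T}\frac{S_{t+1}-S_t}{S_{t+1}}\le\log S_T,\qquad \frac{\bar a_t-\bar a_{t+1}}{\bar a_t^{1/2}}\le2\big(\bar a_t^{1/2}-\bar a_{t+1}^{1/2}\big).\qquad∎$$

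### D.2 Bounding $D_T$

Smoothness gives $F(x_{i+1})\le F(x_i)-\gamma_i\|d_i\|^2+\|\epsilon_i\|h_i+\frac\beta2h_i^2$. For nonincreasing step sizes it follows that

$$\gamma_tD_t\le\Delta+\sum_{i\le t}\Big(\|\epsilon_i\|h_i+\frac\beta2h_i^2\Big).\tag{10}$$

For the step size (3), define

$$\bar D_t=b_0^{1/p}+D_t,\quad W_t=\sum_{i\le t}\bar a_i^{1/2}\|\epsilon_i\|^2,\quad R_t=\sum_{i\le t}\bar a_i^{-1/2}h_i^2,\quad \Lambda_t=L+\log(1+W_t).$$

Bounding $D_t$ through a weighted error sum is the approach of [15]. We need a version that holds on every sample path.

**Lemma D.3.** *For all $t\le T$ and $\theta>0$,*

$$\bar a_t^{1/2}\bar D_t\le C\big(W_t\Lambda_t+\Lambda_t^{1/p}\big),\qquad \sum_{i\le t}\frac{\|d_i\|^2}{\bar D_i}\le C\Lambda_t,\qquad R_t\le\theta W_t+C_\theta L^{1/p-1}.$$

*In particular,*

$$H_T\le CS_T^{1/3}\big(W_T\Lambda_T+\Lambda_T^{1/p}\big).\tag{11}$$

*Proof.* Let $U=1+\max_{i\le t}\bar a_i^{1/2}\bar D_i$ and $\ell=L+\log U$. Then $\sum_{i\le t}\|d_i\|^2/\bar D_i\le\log(\bar D_t/\bar D_0)\le C\ell$. From (3),

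$$\bar a_i^{-1/2}h_i^2=\eta^2\big(\bar a_i^{1/2}\bar D_i\big)^{1-2p}\frac{\|d_i\|^2}{\bar D_i},\qquad \gamma_iD_i\ge\eta\big(\bar a_i^{1/2}\bar D_i\big)^{1-p}-C.\tag{12}$$

Hence $R_t\le CU^{1-2p}\ell$. Apply (10) at the index attaining the maximum in $U$, and use Cauchy–Schwarz:

$$U^{1-p}\le C\big(1+\sqrt{W_tR_t}+R_t\big)\le C\big(\sqrt{W_t\ell}\;U^{1/2-p}+U^{1-2p}\ell\big).$$

So $U\le C(W_t\ell+\ell^{1/p})$. Taking logarithms gives $\log U\le C+\log(1+W_t)+\ell/2$, and thus $\ell\le C\Lambda_t$. This proves the first two bounds, and Lemma F.2 gives the third. Finally, (11) follows from $H_T\le2D_T+2\bar a_T^{-1/2}W_T$. ∎

### D.3 A preliminary bound for META-STORM

Let $V=\sum_{t\le T}a_t\|\epsilon_t\|^2$, $Q=\sum_{t\le T}h_t^2$ and $\Lambda=2L+\log(1+V)$.

**Lemma D.4.** *For META-STORM, $\Lambda_t\le\Lambda$ and $a_t\bar D_t\le C(V\Lambda+\Lambda^{1/p})$ for $t\le T$. Moreover, $\mathbb EV+\mathbb EQ=\widetilde O(1)$.*

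*Proof.* Since $W_t\le a_t^{-1/2}V$, the first two claims follow from Lemma D.3. Next, $h_t^2\le\eta^2(a_t\bar D_t)^{1-2p}\|d_t\|^2/\bar D_t$. So Lemma F.2 gives $Q\le\theta V+C_\theta L^{1/p-1}$. Summing (9) gives $\mathbb EV\le C+C\,\mathbb EQ$. Choose $\theta$ small and use Lemma F.3. ∎

## E Proofs of the upper bounds

### E.1 Proof of Theorem 2.2

Let $\lambda_t=(t+1)^{r-1/2}$, $W=\sum_{t\le T}\lambda_t^2\|\epsilon_t\|^2$ and $\ell=\log(1+D_T)$. Then $\sum_{t\le T} h_t^2/\lambda_t^2\le\ell$.

Since $h_t\le1$, we have $\|\nabla F(x_t)\|\le\sqrt{2\beta\Delta}+\beta t$. Also $\mathbb E\|\epsilon_t\|^2\le4\sigma^2t^2$. So $\mathbb E\ell\le C\log T$ by Jensen's inequality.

By (10), $\lambda_T(\sqrt{D_T}-1)\le\Delta+\sqrt{W\ell}+\beta\ell/2$. Together with $\sqrt{H_T}\le\sqrt{D_T}+\sqrt W/\lambda_T$, this gives

$$\mathbb E\|\nabla F(x_{\rm out})\|\le\mathbb E\sqrt{H_T/T}\le CT^{-r}\big(\log T+\sqrt{\mathbb EW\,\log T}\big).$$

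Without noise, $W=0$. In general, take $\rho_t=(t+512)^r$. Since $t+512\ge8(t+1)^{2/3}$, we have $\rho_{t+1}\le(1+a_{t+1}/16)\rho_t$. Also $\rho_ta_{t+1}\ge\lambda_{t+1}^2$. Multiply Lemma D.1, with $\hat a=a_{t+1}$, by $\rho_t$ and sum:

$$\mathbb EW\le C+C\sum_{t<T}\rho_t\big(\mathbb Eh_t^2+a_{t+1}^2\big)\le CT^{3r-1}\log T.$$

Substituting this bound proves the theorem. ∎

### E.2 Proof of the upper bound in Theorem 2.3

Let $M=T^{2/k}\log T$ and $K=C_2(M\log T)^{1/3}$, where $C_2$ is a large constant. Define

$$\rho_1=(K^3+1)^{1/3},\qquad \rho_{t+1}=\min\big\{(1+a_{t+1}/16)\rho_t,\ (K^3+S_{t+1})^{1/3}\big\}.$$

The weights are nondecreasing, and $K\le\rho_t\le K+a_t^{-1/2}$. Let $T'$ be the largest $t\le T$ such that $\rho_i^3\ge S_i$ for all $i\le t$. Note that $\{t\le T'\}\in\mathcal F_t$.

**Bounding $W_{T'}$.** Multiply (9) by $\rho_t\mathbf 1[t\le T']$. When $t+1\le T'$,

$$\rho_t(1+a_{t+1}/8)\ge\rho_{t+1}+\rho_ta_{t+1}/16\ge\rho_{t+1}+a_{t+1}^{1/2}/32.$$

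Summing over $t<T$ gives

$$\mathbb EW_{T'}\le C\big(K+K\,\mathbb EQ+\mathbb ER_{T'}+\mathbb EL\big).$$

Lemmas D.3 and D.4 now yield $\mathbb EW_{T'}=\widetilde O(K)$.

**Showing $T'=T$.** Let $X_i=\|\nu_i\|^2+\|\nu'_i\|^2$. By Assumption $2_k$,

$$\Pr[\max_{i\le T}X_i>M]\le CT/M^{k/2}\le C/\log T.$$

Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E_{i-1}e^{\min\{X_i,M\}/M}\le e^{4\sigma^2/M}$. Apply Markov's inequality and a union bound over intervals. With probability $1-O(1/\log T)$,

$$\sum_{i=t_0}^tX_i\le4\sigma^2(t-t_0+1)+3M\log T\qquad\text{for all }t_0<t\le T.$$

As $S_t-S_{t_0}\le2a_0^{-2}\sum_{i=t_0}^tX_i$, for large $C_2$ this implies

$$S_t-S_{t_0}\le K^3+\frac K8(t-t_0-1).\tag{13}$$

Assume (13), and suppose $\rho_i^3\ge S_i$ for all $i<t$. Let $t_0\le t$ be the last index with $\rho_{t_0}^3=K^3+S_{t_0}$. If $t_0=t$, then $\rho_t^3\ge S_t$. Otherwise, for $t_0<i<t$ we have $\rho_i=(1+a_i/16)\rho_{i-1}$ and $a_i\rho_i^2\ge1$, so

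$$\rho_i^3-\rho_{i-1}^3\ge\frac3{16}a_i\rho_{i-1}^3\ge\frac3{16}\Big(\frac{16}{17}\Big)^2K\ge\frac K8.$$

By (13), $\rho_t^3\ge\rho_{t-1}^3\ge S_t$. Hence $T'=T$ by induction.

**Combining the bounds.** By Markov's inequality, $W_T=\widetilde O(K)$ and $S_T=\widetilde O(T)$ with probability $1-O(1/\log T)$. Then (11) gives $H_T=\widetilde O(T^{1/3+2/(3k)})$. Markov's inequality over the output index completes the proof. ∎

### E.3 Proof of Theorem 2.5

Without noise, $S_T=1$ and $W_T=0$. So (11) gives $H_T\le C$, which is rate $\frac12$.

In general, let $\underline a_t=2^{-2(j_t+1)/3}\in[a_t/2,a_t]$, which is constant on each epoch. Define

$$\omega_t=\min\big\{1,\ \underline a_t^2(1+\underline a_t/16)^{m_t}\big\},\qquad \rho_t=\omega_t/\underline a_t.$$

If $m_{t+1}>0$, then $\rho_{t+1}+\omega_{t+1}/32\le\rho_t(1+a_{t+1}/8)$. If $m_{t+1}=0$, the left side is at most $2a_{t+1}$. Multiplying (9) by $\rho_t$ and summing therefore gives

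$$\mathbb E\sum_{t\le T}\omega_t\|\epsilon_t\|^2\le C\,\mathbb E\Big[V+S_T^{1/3}L+\sum_{t\le T}\frac{\omega_th_t^2}{a_t}\Big].\tag{14}$$

Smoothness and the identity $2\langle\nabla F(x_t),d_t\rangle=\|\nabla F(x_t)\|^2+\|d_t\|^2-\|\epsilon_t\|^2$ give

$$\|\nabla F(x_t)\|^2+\frac12\|d_t\|^2\le\frac2{\gamma_t}\big(F(x_t)-F(x_{t+1})\big)+\|\epsilon_t\|^2+\frac{\beta^2}2h_t^2.$$

Multiply by $\omega_t$. Within an epoch, $\omega_t/\gamma_t$ is nondecreasing. By Assumption 6, the function value terms sum to at most $2B/\gamma_T$ per epoch. With (14),

$$\mathbb E\sum_{t\le T}\omega_t\Big(\|\nabla F(x_t)\|^2+\frac12\|d_t\|^2\Big)\le C_3\,\mathbb E\Big[\frac L{\gamma_T}+V+S_T^{1/3}L+\sum_{t\le T}\frac{\omega_th_t^2}{a_t}\Big].$$

We have $h_t^2/a_t=\eta^2(a_t^{1/2}\bar D_t)^{-2p}\|d_t\|^2$. The terms with $(a_t^{1/2}\bar D_t)^{2p}\ge2C_3\eta^2$ are absorbed by the left side. By (12) and Lemma D.3, the remaining terms sum to at most $CS_T^{1/3}\Lambda$. By Lemma D.4,

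$$\frac L{\gamma_T}=\frac L\eta\,S_T^{(1+p)/3}(a_T\bar D_T)^p\le CS_T^{(1+p)/3}(1+V)^p\Lambda^2.$$

Since $\frac{1+p}3+p<1$, Hölder's inequality and Lemma F.3 give

$$\mathbb E\sum_{t\le T}\omega_t\|\nabla F(x_t)\|^2=\widetilde O\big(T^{(1+p)/3}\big).$$

At most $CS_T^{2/3}L^2$ indices have $\omega_t<1$, and this number has expectation $\widetilde O(T^{2/3})$. Therefore

$$\Pr\big[\|\nabla F(x_{\rm out})\|>T^{-(2-p)/6+\delta}\big]=\widetilde O\big(T^{-1/3}+T^{-2\delta}\big).\qquad∎$$

### E.4 Proof of Theorem 2.6

Let $\rho_t=\min\{c_t^{-1/2},2^{j_t/3}\}$ and $\Psi_t=\mathbf 1[m_t>0]\,\rho_t\|\epsilon_t\|^2$. Note that $1\le\rho_t\le\bar a_t^{-1/2}$. We claim that

$$\rho_t\Big(1+\frac{a_{t+1}}8\Big)\|\epsilon_{t+1}\|^2\ge\Psi_{t+1}+\frac1{32}\bar a_{t+1}^{1/2}\|\epsilon_{t+1}\|^2.$$

If $m_{t+1}=0$, this follows from $\rho_t\ge1$. Otherwise $j_{t+1}=j_t$, and the claim follows from

$$\frac{\rho_{t+1}}{\rho_t}\le\sqrt{\frac{9+m_t}{8+m_t}}\le1+\frac{c_t}{16}\le1+\frac{a_{t+1}}{16},\qquad \rho_ta_{t+1}\ge\min\big\{a_{t+1}^{1/2},\,2^{j_t/3}\bar a_{t+1}\big\}\ge\frac12\bar a_{t+1}^{1/2}.$$

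Multiply (9) by $\rho_t$ and sum. The terms $\rho_tc_t^2\le c_t^{3/2}$ add up to at most a constant per epoch. So

$$\mathbb EW_T\le C\,\mathbb EL+C\,\mathbb ER_T.$$

Let $\bar L=\log(2+\sigma^2T)$. Lemmas D.3 and F.3 give $\mathbb EW_T\le C\bar L^{1/p-1}$, and then $\mathbb E\Lambda_T^m\le C_m\bar L^m$ for every $m>0$. By (11) and Hölder's inequality,

$$\mathbb E\sqrt{H_T}\le C(\mathbb ES_T)^{1/6}\Big[(\mathbb EW_T)^{1/2}\big(\mathbb E\Lambda_T^{3/2}\big)^{1/3}+\big(\mathbb E\Lambda_T^{3/(5p)}\big)^{5/6}\Big]\le C(1+\sigma^2T)^{1/6}\bar L^{1/(2p)}.$$

Dividing by $\sqrt T$ proves the bound. All constants depend on $\sigma$ only through an upper bound on it. ∎

## F Basic inequalities

The first lemma charges the correlation between a weight and the noise to the expected decrease of the weight. This idea comes from the analysis of AdaGrad in [17].

**Lemma F.1.** *Let $\mathbb EX=0$ and $\mathbb E\|X\|^2\le\sigma^2$. Let $\varphi$ be a random variable with $0<\varphi\le\hat\varphi$ for a constant $\hat\varphi$. For every fixed vector $y$,*

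$$\mathbb E\big[\varphi\,(2\langle y,X\rangle-\|y\|^2)\big]\le\sigma^2(\hat\varphi-\mathbb E\varphi).$$

*Proof.* Maximizing over $y$ bounds the left side by $\|\mathbb E[\varphi X]\|^2/\mathbb E\varphi$. Since $\mathbb EX=0$, Cauchy–Schwarz gives $\|\mathbb E[\varphi X]\|^2\le\sigma^2\operatorname{Var}\varphi$. Finally, $\varphi^2\le\hat\varphi\varphi$ gives the Bhatia–Davis bound [3], $\operatorname{Var}\varphi\le\mathbb E\varphi\,(\hat\varphi-\mathbb E\varphi)$. ∎

**Lemma F.2.** *Let $p\in(0,\frac12]$, $y\ge0$, $L\ge1$ and $1\le\Lambda\le2L+\log(1+y)$. For every $\theta>0$,*

$$\big(y\Lambda+\Lambda^{1/p}\big)^{1-2p}\Lambda\le\theta y+C_\theta L^{1/p-1}.$$

*Proof.* The left side is at most $y^{1-2p}\Lambda^{2-2p}+\Lambda^{1/p-1}$. By Young's inequality, this is at most $\frac\theta2y+C_\theta\Lambda^{1/p-1}$. It remains to note that every fixed power of $\log(1+y)$ is $o(y)$ as $y\to\infty$. ∎

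**Lemma F.3.** *For $X\ge0$ and $m>0$, we have $\mathbb E\log^m(2+X)\le C_m\log^m(2+\mathbb EX)$.*

*Proof.* Apply Jensen's inequality to the concave function $y\mapsto\log^m(e^{m+1}+y)$. ∎
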